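# Linear relaxation time of the Jerrum–Sinclair chain for general matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber and Law reduced the ferromagnetic Ising model to matchings in a nonbipartite graph with large, unequal edge weights. Their running time pays the square of the largest weight, because they found a flaw in the published argument for a linear bound. Here it is shown that the linear bound is true, and that the factor for the number of nodes can be dropped as well. On every simple graph with $m$ edges and positive weights at most $\lambda'$, where $\lambda'\ge1$, the lazy Jerrum–Sinclair chain has relaxation time at most $36m\lambda'$. This is optimal up to the constant. It follows that the subgraphs chain for the ferromagnetic Ising model, with maximum degree $\Delta$ and field parameters at least $\mu>0$, has relaxation time $O(m\Delta\mu^{-2})$, where the exponent of $\mu$ is optimal. It also follows that Broder's chain, counted in excursions from the set of perfect matchings, has relaxation time at most the number of nodes on every graph with two or more perfect matchings.

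## 1 Introduction

A simulation reduction is only as fast as the sampler that is run on its output. Huber and Law [10] gave such a reduction from the ferromagnetic Ising model to matchings. The graphs it produces contain triangles, and their edge weights grow as the magnetic field weakens. Its cost therefore depends on how a Markov chain for matchings in a general graph slows down as the weights grow. This paper determines that dependence.

All graphs are finite and simple, and $\Delta$ denotes the maximum degree. Problem instances have at least one edge. The two simulation problems are as follows.

**Name.** MATCH (Matchings of a graph.)
**Instance.** A graph $G=(V,E)$ with weights $\lambda:E\to(0,\infty)$.
**Distribution.** For $S\subseteq E$ write $\lambda(S)=\prod_{e\in S}\lambda(e)$. A matching $M$ has probability $\pi(M)=\lambda(M)/Z$, where $Z=Z(G)$ is the total weight of all matchings.

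**Name.** HTEIS (High temperature expansion of the ferromagnetic Ising model in a positive field.)
**Instance.** A graph $G=(V,E)$ with weights $\kappa:E\to(0,1]$ and $\mu:V\to(0,1)$.
**Distribution.** A set $x\subseteq E$ has probability
$$\pi_{\rm hte}(x)\propto\prod_{e\in x}\kappa(e)\prod_{i:\ \deg_x(i)\text{ odd}}\mu(i).$$

The *Jerrum–Sinclair chain* for MATCH holds with probability $1/2$. Otherwise it picks an edge $e$ uniformly and makes a proposal $M'$ from the current state $M$.

- If $e\in M$, it proposes to delete $e$.
- If neither end of $e$ is covered by $M$, it proposes to add $e$.
- If exactly one end of $e$ is covered, say by $e'$, it proposes to replace $e'$ by $e$. This is a *slide*.

In the remaining case it holds. A proposal is accepted with probability $\min\{1,\pi(M')/\pi(M)\}$.

The *relaxation time* of a reversible chain with kernel $K$ and stationary distribution $\pi$ is the inverse of its spectral gap:
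$$\tau_{\rm rel}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\pi f}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{\{x,y\}}\pi(x)K(x,y)(f(x)-f(y))^2 .$$
Put $\lambda'=\max\{1,\max_e\lambda(e)\}$. The question is how large $\tau_{\rm rel}$ can be for given $\#E$ and $\lambda'$.

**Earlier work** The canonical paths of Jerrum and Sinclair [11] give $\tau_{\rm rel}=O((\#E)(\#V)\lambda'^2)$. Proposition 12.4 of [13] states a bound with $\lambda'$ in place of $\lambda'^2$. Huber and Law [10, Section 2] report that the argument for this improvement is flawed, and they restore the square. Their weights are of order $\mu^{-2}$, so their running time contains $\mu^{-4}$. The same power appears in the bound $O((\#E)^2\mu^{-4})$ of [12] for the relaxation time of the chain that acts directly on HTEIS.

Later work has concentrated on the size of the graph, with one common weight on all edges. In that setting Chen, Feng, Ju, Miao, Yin and Zhang [4, Theorem 12] proved
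$$\tau_{\rm rel}=O\big((\#E)\,\Delta\,\lambda'^3\log^2(1+\lambda')\big).$$
For a constant common weight, Chen, Chen and Zhang [3] showed that Glauber dynamics has relaxation time $O(\#E)$ whatever the degrees, and Miao and Yin [15] gave near-linear time sampling. Glauber dynamics has no slides, and its relaxation time is already of order $\lambda'^2$ on a 4-cycle. So a linear bound cannot be inherited from it.

Refined routings along alternating paths and cycles also appear in recent algorithms for the permanent [5], which concern bipartite graphs. Odd cycles are a real obstacle for the chains with hole weights used for the permanent [17]. The recent approximation scheme for perfect matchings in general graphs [16] uses a different construction.

The main result here holds for all graphs and all weights.

**Theorem 1.1.** *For every instance of MATCH, the Jerrum–Sinclair chain satisfies*
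$$\tau_{\rm rel}\le 36\,(\#E)\,\lambda'.$$
*For every value of $\#E\ge4$ and of $\lambda'\geq1$ there is an instance with $\tau_{\rm rel}\ge(\#E)\lambda'$.*

The upper bound comes from an inequality whose constant depends on neither the graph nor the weights. A *move* is an unordered pair $t=\{M,M'\}$ of matchings whose symmetric difference $M\oplus M'$ is one edge or two adjacent edges. These pairs are exactly the transitions of the chain. Set
$$c(t)=\frac{\lambda(M\cup M')}{Z},\qquad \nabla_tf=|f(M)-f(M')|,\qquad \mathcal D(f)=\sum_t c(t)(\nabla_tf)^2 .$$

**Theorem 1.2.** *For every instance of MATCH and every real function $f$ on its matchings,*
$$\operatorname{Var}_\pi f\le18\,\mathcal D(f).$$

Both theorems are proved at the end of Section 4. The classical argument encodes a canonical path by the edges that the current state does not use. In the middle of a cycle these edges do not form a matching, and discarding two of them costs $\lambda'^2$. Here no edges are discarded. The load on a move is instead bounded by the probability that a random procedure reconstructs the path or cycle being unwound.

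Section 2 bounds the variance by the effect of switching one alternating path or cycle. Section 3 treats the paths and Section 4 the cycles. Section 5 applies the result to sampling, to the Ising model and to perfect matchings.

## 2 Bounding the variance with two independent matchings

For a move $t=\{M,M'\}$, the following notation is used throughout:
$$T=M\cup M',\qquad L=M\cap M',\qquad V(t)=\text{the set of nodes covered by }M\oplus M'.$$
Paths and cycles are identified with their edge sets when convenient. If $S$ is a set of nodes, a path or a cycle, then $G-S$ is obtained by deleting its nodes. A graph with no edges has $Z=1$.

Let $I$ and $F$ be independent draws from $\pi$. The components of $I\oplus F$ are paths with at least one edge and cycles of even length. Define
$$\mathcal S_{\rm path}(f)=\mathbb E\sum_{\text{paths }P}(f(I)-f(I\oplus P))^2,\qquad \mathcal S_{\rm cyc}(f)=\mathbb E\sum_{\text{cycles }C}(f(I)-f(I\oplus C))^2,$$
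with sums over these components. The components can be switched independently, so they span a cube. This structure is familiar from [11] and from work on the expansion of matching polytopes [14]. Switching a single component is also the basis of the coupling in [4].

**Lemma 2.1.** $2\operatorname{Var}_\pi f\le\mathcal S_{\rm path}(f)+\mathcal S_{\rm cyc}(f)$.

*Proof.* Condition on $U=(I\cap F,\,I\oplus F)$. The product $\lambda(I)\lambda(F)$ is determined by $U$. So, given $U$, the matching $I$ is described by independent fair bits, one for each component, and $F$ has the same conditional law as $I$. Subtracting their common conditional mean from $f(I)$ and $f(F)$ gives
$$2\operatorname{Var}_\pi f=\mathbb E(f(I)-f(F))^2\le4\,\mathbb E\operatorname{Var}(f(I)\mid U).$$
By the Efron–Stein inequality, the variance of a function of fair bits is at most one quarter of the expected sum of its squared changes under single bit flips. This proves the lemma. $\square$

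Let $C$ be a path with at least one edge, or an even cycle. Let $A$ and $B$ be its two sets of alternate edges, and let $N$ be a matching of $G-C$. Put
$$W(C,N)=\frac{\lambda(N)\lambda(C)Z(G-C)}{Z^2},\qquad \delta(C,N)=|f(N\cup A)-f(N\cup B)|.$$
Given $I=N\cup A$, the set $C$ is a component of $I\oplus F$ exactly when $F$ is $B$ together with a matching of $G-C$. The joint event has probability $W(C,N)$, and the same is true with $A$ and $B$ exchanged. These two possibilities can be counted by the two directions of $C$. Hence
$$\mathcal S_{\rm path}(f)=\sum_{P,N}W(P,N)\,\delta(P,N)^2, \tag{2.1}$$
where $P$ runs over directed paths with at least one edge. The same formula holds for $\mathcal S_{\rm cyc}$ with directed even cycles.

## 3 Reducing alternating paths to moves

Let $L$ be a matching of a weighted graph $H$, and let $v$ be a node not covered by $L$. An *$L$-arm from $v$* is a path starting at $v$, possibly with no edges, such that its second, fourth, … edges lie in $L$ and no other edge of $L$ touches it.

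**Lemma 3.1.** *The sum of $\lambda(R\setminus L)\,Z(H-R)/Z(H)$ over all $L$-arms $R$ from $v$ is 1.*

*Proof.* For any matching $X$ of $H$, the component of $v$ in $X\cup L$ is an $L$-arm. It equals $R$ exactly when $X$ is $R\setminus L$ together with a matching of $H-R$. $\square$

Unwinding a whole path can be too expensive. The next proof unwinds only a final segment, and charges the initial segment back to $\mathcal S_{\rm path}$. The ratios $p_i$ that decide where to cut are those of the path tree recursion [8, 9].

**Lemma 3.2.** $\mathcal S_{\rm path}(f)\le32\,\mathcal D(f)$.

*Proof.* Fix a term of (2.1), with $P=(v_1,\dots,v_k)$ and $e_i=\{v_i,v_{i+1}\}$. Symbols $e_i$ with $i\notin\{1,\dots,k-1\}$ are to be ignored, and congruences are modulo 2. Put
$$Z_i=Z(G-\{v_1,\dots,v_i\}),\qquad p_i=Z_i/Z_{i-1},$$
so that $Z_0=Z$. For $0\le h\le k+1$ define the matching
$$M_h=N\cup\{e_{h-2},e_{h-4},\dots\}\cup\{e_{h+1},e_{h+3},\dots\}.$$
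For $1\le u\le k$, the matching $M_{u+1}$ arises from $M_{u-1}$ by adding $e_{u-1}$ and deleting $e_u$. So $t_u=\{M_{u-1},M_{u+1}\}$ is a move.

For $0\le j\le k$, let
$$\delta_j=|f(N\cup\{e_i:i\not\equiv j\})-f(M_j)|.$$
Then $\delta_0=\delta_1=0$. For $j\ge2$ we have $\delta_j=\delta(P_j,N_j)$, where
$$P_j=(v_1,\dots,v_j),\qquad N_j=N\cup\{e_{j+1},e_{j+3},\dots\}.$$
The sequence $M_j,M_{j+2},\dots$ ends at $N\cup\{e_i:i\equiv j\}$ and uses only moves $t_u$ with $u>j$. With $S_j=\sum_{u=j+1}^kp_u$, the Cauchy–Schwarz inequality gives
$$\delta(P,N)^2\le2\delta_j^2+2S_j\sum_{u=1}^k(\nabla_{t_u}f)^2/p_u .$$
Take $\xi$ uniform on $[0,4]$, and let $J$ be the least $j\ge0$ with $S_j\le\xi$. Then $\mathbb P(J=j)\le p_j/4$ for $j\ge1$, and $\mathbb ES_J\le2$. Averaging over $J$ yields
$$\delta(P,N)^2\le\frac12\sum_{j=2}^kp_j\,\delta(P_j,N_j)^2+4\sum_{u=1}^k(\nabla_{t_u}f)^2/p_u. \tag{3.1}$$
Now multiply by $W(P,N)$ and sum over $(P,N)$.

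For the first term of (3.1), note that
$$W(P,N)\,p_j=W(P_j,N_j)\cdot\frac{\lambda(\{e_j,e_{j+2},\dots\})\,Z_k}{Z_{j-1}}.$$
Given $(P_j,N_j)$, the pair $(P,N)$ is determined by $(v_j,\dots,v_k)$, which is an $N_j$-arm from $v_j$ in $G-\{v_1,\dots,v_{j-1}\}$. By Lemma 3.1 the last factor sums to at most 1. So the first term contributes at most $\frac12\mathcal S_{\rm path}(f)$.

For the second term,
$$\frac{W(P,N)}{p_u}=c(t_u)\cdot\frac{\lambda(\{e_{u-2},e_{u-4},\dots\})\,Z_{u-1}}{Z}\cdot\frac{\lambda(\{e_{u+1},e_{u+3},\dots\})\,Z_k}{Z_u}. \tag{3.2}$$
Fix a move $t$, and consider the triples $(P,N,u)$ with $t_u=t$. If $t$ is a slide, there are two choices for $(v_{u-1},v_u,v_{u+1})$. If $t$ changes a single edge, there are four choices: either $u=1$ or $u=k$, and the edge has two directions.

After this choice, the triple is determined by two paths. One is $(v_{u-1},\dots,v_1)$, an $L$-arm in $G$. The other is $(v_{u+1},\dots,v_k)$, an arm in $G-\{v_1,\dots,v_u\}$ for the restriction of $L$ to that graph. If either path is absent, the corresponding fraction in (3.2) is 1. Sum over the second arm and then over the first. By Lemma 3.1, each choice contributes at most $c(t)$.

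Therefore $\mathcal S_{\rm path}(f)\le\frac12\mathcal S_{\rm path}(f)+16\,\mathcal D(f)$. All sums are finite, so the lemma follows. $\square$

## 4 Reducing alternating cycles to moves

While a cycle is being unwound, one of its nodes stays uncovered. Call this node the *anchor*. A poor anchor forces the chain through states of low weight, so the anchor has to be chosen with care. It must also be recognizable from the move alone. Both needs are met by exposing the cycle from two ends in a random order.

Fix a node $o$, and let $\mathcal S_o(f)$ be the part of $\mathcal S_{\rm cyc}(f)$ that comes from cycles through $o$. Write a directed even cycle through $o$ as
$$C=(w_0,z_1,w_1,\dots,z_\ell,w_\ell),\qquad w_0=w_\ell=o.$$
Its $i$th *block* consists of the edges $a_i=\{w_{i-1},z_i\}$ and $b_i=\{z_i,w_i\}$. Let $A=\{a_1,\dots,a_\ell\}$ and $B=\{b_1,\dots,b_\ell\}$. As in (2.1),
$$\mathcal S_o(f)=\sum_{C,N}W(C,N)\,\delta(C,N)^2. \tag{4.1}$$

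**Choosing the anchor** A *schedule* is a word $\sigma\in\{+,-\}^\ell$ with $\sigma_1=+$. Step $m$ exposes the unexposed block of lowest index if $\sigma_m=+$, and that of highest index if $\sigma_m=-$. For $m<\ell$, step $m$ reaches one new node among the $w_i$. Call it $x_m$, and put $x_0=o$.

For $X\sim\pi$, let
$$q(a_i)=\mathbb P(a_i\in X\mid a_j\in X\text{ for every block }j\text{ exposed before block }i).$$
Define $q(b_i)$ in the same way from the edges $b_j$, and extend $q$ to subsets of $C$ by taking products. For every schedule,
$$q(A)=\mathbb P(A\subseteq X)=\frac{\lambda(A)Z(G-C)}{Z},\qquad q(B)=\mathbb P(B\subseteq X)=\frac{\lambda(B)Z(G-C)}{Z}. \tag{4.2}$$
Hence the numbers
$$r_i=\frac{\lambda(b_i)\,q(a_i)}{\lambda(a_i)\,q(b_i)}$$
have product 1, and we may define
$$y(w_i)=(r_1\cdots r_i)^{-1}=r_{i+1}\cdots r_\ell .$$
Use the first expression for nodes reached by a $+$ step and the second for nodes reached by a $-$ step. This shows that $y(x_0),\dots,y(x_m)$ can be computed from the first $m$ steps, with no knowledge of the rest of the cycle. Put
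$$Y_m=y(x_0)+\dots+y(x_m),\qquad\theta_m=y(x_m)/Y_m,\qquad Y=Y_{\ell-1}.$$

Choose the schedule at random as follows. After step $m$, where $1\le m<\ell$, reverse the sign with probability $\theta_m$. Let $g_m$ be $\theta_m$ if the sign is reversed and $1-\theta_m$ if it is not. Then $\sigma$ has probability $\nu(\sigma)=g_1\cdots g_{\ell-1}$.

Let $m^*$ be the last step followed by a reversal, with $m^*=0$ if there is none. The anchor is $x_{m^*}$. This rule is a form of weighted reservoir sampling [2]. Since $1-\theta_m=Y_{m-1}/Y_m$ and $\theta_0=1$, the factors from $m^*$ onward telescope:
$$\nu(\sigma)=\hat\nu(\sigma)\,\frac{y(x_{m^*})}{Y},\qquad\text{where }\ \hat\nu(\sigma)=\prod_{1\le m<m^*}g_m. \tag{4.3}$$

**Unwinding from the anchor** Let the anchor be $w_s$, and read indices modulo $\ell$. For $s\le j\le s+\ell$ put
$$T_j=N\cup\{b_{s+1},\dots,b_j\}\cup\{a_{j+1},\dots,a_{s+\ell}\}.$$
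Consider the moves
$$t_s=\{T_s,\ T_s-a_{s+1}\},\qquad t_{s+\ell}=\{T_{s+\ell}-b_{s+\ell},\ T_{s+\ell}\},$$
$$t_j=\{T_j-b_j,\ T_j-a_{j+1}\}\quad\text{for }s<j<s+\ell .$$
Because $T_j-a_{j+1}=T_{j+1}-b_{j+1}$, they lead from $N\cup A$ to $N\cup B$. The union of the two matchings of $t_j$ is $T_j$.

Say that $(C,\sigma)$ *uses* a move $t$ if $t=t_j$ for some $N$ and $j$. In that case $N$ and $j$ are determined by $t$. Define the load on $t$ by
$$\Lambda(t)=\sum_{(C,\sigma)\text{ using }t}\hat\nu(\sigma)\,q(C\setminus T).$$

**Lemma 4.1.** $\mathcal S_o(f)\le2\sum_t\Lambda(t)\,c(t)(\nabla_tf)^2$.

*Proof.* By (4.2), $c(t_s)\,q(C\setminus T_s)=W(C,N)$. Passing from $j-1$ to $j$ multiplies $c(t_j)\,q(C\setminus T_j)$ by $r_j=y(w_{j-1})/y(w_j)$. So
$$c(t_j)\,q(C\setminus T_j)=W(C,N)\,y(w_s)/y(w_j).$$
Also $\sum_{j=s}^{s+\ell}y(w_j)\le2Y$, so by Cauchy–Schwarz
$$\delta(C,N)^2\le2Y\sum_j(\nabla_{t_j}f)^2/y(w_j).$$
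Together with (4.3), these give
$$\nu(\sigma)\,W(C,N)\,\delta(C,N)^2\le2\hat\nu(\sigma)\sum_jq(C\setminus T_j)\,c(t_j)(\nabla_{t_j}f)^2 .$$
Sum over $\sigma$, $C$ and $N$, and use (4.1). $\square$

**Bounding the load** For a move $t$ and $F\sim\pi$, let $h(t)$ be the probability that the component of $o$ in the graph $(V,L\cup F)$ meets $V(t)$.

**Lemma 4.2.** *For every move $t$, $\Lambda(t)\le2h(t)$.*

*Proof.* First suppose that $t=\{T,T-e\}$ changes a single edge. If $(C,\sigma)$ uses $t$, then $C\setminus T$ is $A$ or $B$. So $q(C\setminus T)=\mathbb P(C\setminus T\subseteq F)$, whatever the schedule. Moreover, the anchor is the end of $e$ that lies among the $w_i$.

For fixed $C$, the sum of $\hat\nu(\sigma)$ over schedules with a given anchor $w$ is at most 1. If $w=o$, there is only one such schedule. Otherwise, such a schedule is determined by its initial segment up to the step that reaches $w$, and $\hat\nu(\sigma)$ is the probability that the random schedule begins with this segment. None of these segments extends another, which proves the claim.

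On the event $C\setminus T\subseteq F$, the cycle $C$ is the component of $o$ in $T\cup F$. These events are therefore disjoint for distinct undirected cycles. On each of them, $C-e\subseteq L\cup F$ joins $o$ to $V(t)$. Each cycle has two directions, so $\Lambda(t)\le2h(t)$.

Now suppose that $t$ is a slide. Call a node *bare* if no edge of $T$ covers it. If $(C,\sigma)$ uses $t$, then:

- every edge of $T$ that touches $C$ lies in $C$;
- each block has exactly one edge in $T$;
- the anchor is the only bare node of $C$.

The following random procedure knows $t$ and $o$, and tries to recover $(C,\sigma)$. It grows two walks from $o$. The edges of the $+$ walk are labeled $a,b,a,b,\dots$, and those of the $-$ walk are labeled $b,a,b,a,\dots$. To *draw* an edge with a given label at a node $v$, sample from $\pi$ conditioned to contain all earlier edges with that label, and take the edge of the sample at $v$.

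1. Assign the edges of $T$ at $o$ to the two walks, at most one to each, uniformly at random. The *exit* of a walk with no edges is the edge assigned to it, if any. The exit of any other walk is the edge of $T$ at its last node other than its last edge, if any. Put $x_0=o$ and make the $+$ walk active.
2. Extend the active walk by two edges. If it has an exit, follow the exit and then draw an edge. If it has none, draw an edge and then follow the edge of $T$ at the node reached.
3. If the two walks now end at the same node, stop. Output the cycle, directed along the $+$ walk, and the sequence of active signs.
4. Otherwise let $x_m$ be the new end. If one of $x_0,\dots,x_{m-1}$ is bare, keep the active walk. If $x_m$ is the first bare one, change the active walk. If none of $x_0,\dots,x_m$ is bare, change it with probability $\theta_m$. Return to step 2.

The procedure halts without output if an instruction is impossible or ambiguous, if a node is repeated other than by closing a cycle in step 3, or if two of the $x_m$ are bare.

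Suppose $(C,\sigma)$ uses $t$. Step 1 agrees with the direction of $C$ with probability at least $1/2$. By the three properties above, step 2 then follows the edge of $T$ in each block, and it draws the other edge $e$ of the block with probability $q(e)$. Step 4 reproduces $\sigma$ with probability $g_m$ for $m<m^*$, and with certainty for $m\ge m^*$. So $(C,\sigma)$ is the output with probability at least $\frac12\hat\nu(\sigma)q(C\setminus T)$. Every such cycle contains $V(t)$. Hence
$$\tfrac12\Lambda(t)\le\mathbb P(\text{the procedure reaches }V(t)).$$

It remains to bound this probability by $h(t)$. If $o\in V(t)$, then $h(t)=1$. Otherwise, follow the procedure until it first reaches $V(t)$. Outside $V(t)$ each node has at most one edge of $T$, and that edge is in $L$. Also, a walk is never extended from a bare node other than $o$. So each walk alternates strictly between drawn edges and edges of $L$.

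If $o$ is bare, only the $+$ walk moves. If $o$ is not bare, one walk starts with an edge of $L$ and the other starts with a drawn edge. In both cases all drawn edges carry one label, and all edges followed in $L$ carry the other.

The draws up to this time can therefore be read from a single $F\sim\pi$, independent of the other random choices. Indeed, given the history, $F$ has law $\pi$ conditioned to contain the edges drawn so far, which is the law required for the next draw. Under this coupling, reaching $V(t)$ exhibits a path from $o$ to $V(t)$ in $L\cup F$. This has probability at most $h(t)$. $\square$

The factor $h(t)$ allows the bound to be summed over all cycles without losing a factor of $\#V$.

**Lemma 4.3.** $\mathcal S_{\rm cyc}(f)\le4\,\mathcal D(f)$.

*Proof.* Use induction on the number of nodes, the case of a graph with no edges being trivial. Fix a node $o$. By Lemmas 4.1 and 4.2,
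$$\mathcal S_o(f)\le4\sum_th(t)\,c(t)(\nabla_tf)^2. \tag{4.4}$$

Let $R$ be the node set of the component of $o$ in $(V,I\cup F)$. Let $I_R$ and $F_R$ be the edges of $I$ and $F$ inside $R$. A possible value of $(R,I_R,F_R)$ has probability $\lambda(I_R)\lambda(F_R)Z(G-R)^2/Z^2$. Given this value, the remaining parts of $I$ and $F$ are independent draws from MATCH on $G-R$. Apply the induction hypothesis to the function $N\mapsto f(I_R\cup N)$ on matchings of $G-R$. This gives
$$\mathcal S_{\rm cyc}(f)-\mathcal S_o(f)\le4\sum_{R,I_R,F_R}\frac{\lambda(F_R)Z(G-R)}{Z}\sum_tc(t)(\nabla_tf)^2,$$
where $t$ runs over the moves of $G-R$ with $I_R$ added to both matchings.

Fix a move $t$ of $G$. In any term where it appears, $R$ avoids $V(t)$, and $I_R$ is the set of edges of $L$ touching $R$. The fraction $\lambda(F_R)Z(G-R)/Z$ is the probability that the edges of $F$ touching $R$ are exactly $F_R$. On that event the component of $o$ in $(V,L\cup F)$ has node set $R$. So these events are disjoint for distinct $(R,F_R)$, and their total probability is at most $1-h(t)$. Thus
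$$\mathcal S_{\rm cyc}(f)-\mathcal S_o(f)\le4\sum_t(1-h(t))\,c(t)(\nabla_tf)^2 .$$
Adding (4.4) completes the induction. $\square$

*Proof of Theorem 1.2.* By Lemmas 2.1, 3.2 and 4.3, $2\operatorname{Var}_\pi f\le(32+4)\,\mathcal D(f)$. $\square$

*Proof of Theorem 1.1.* For the Jerrum–Sinclair chain,
$$\mathcal E(f)=\frac1{2\#E}\sum_{t=\{M,M'\}}\min\{\pi(M),\pi(M')\}(\nabla_tf)^2 .$$
The set $M\cup M'$ is obtained from either matching by adding at most one edge, so $c(t)\le\lambda'\min\{\pi(M),\pi(M')\}$. Hence $\mathcal D(f)\le2(\#E)\lambda'\mathcal E(f)$, and Theorem 1.2 gives the upper bound.

For the lower bound, take a 4-cycle together with $\#E-4$ isolated edges, all of weight $\lambda'$. Let $f$ be $1$ and $-1$ when the 4-cycle carries its two perfect matchings respectively, and $0$ otherwise. If $Z_4$ is the total weight of matchings of the 4-cycle, then $\operatorname{Var}_\pi f=2\lambda'^2/Z_4$ and $\mathcal E(f)=2\lambda'/((\#E)Z_4)$. The ratio is $(\#E)\lambda'$. $\square$

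## 5 Consequences of the relaxation bound

Suppose a reversible chain with nonnegative eigenvalues is started from a distribution $\eta$. The spectral decomposition and Cauchy–Schwarz show that after $s$ steps its total variation distance from $\pi$ is at most
$$\tfrac12\exp(-s/\tau_{\rm rel})\Big[\sum_x\eta(x)^2/\pi(x)\Big]^{1/2}. \tag{5.1}$$
Throughout this section $0<\epsilon\le1/2$. From a maximum weight matching, the Jerrum–Sinclair chain thus reaches distance $\epsilon$ within
$$36(\#E)\lambda'\,[(\ln2)\#E+\ln(\epsilon^{-1})]$$
steps. This improves equation (2.2) of [10] by a factor of order $(\#V)\lambda'$.

**Sampling matchings with large weights** A standard annealing argument avoids most of the cost of the starting state.

**Corollary 5.1.** *Every instance of MATCH can be sampled within total variation distance $\epsilon$ using*
$$O\big((\#E)(\#V)^{1/2}\,[\lambda'+\ln\#V]\,\ln((\#V)\lambda'/\epsilon)\big)$$
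*steps of Jerrum–Sinclair chains.*

*Proof.* Write $n=\#V$, $m=\#E$ and $k^*=\lceil\sqrt n\ln(m\lambda')\rceil$. For $0\le k\le k^*$, put $s_k=\min\{0,\ k/\sqrt n-\ln(m\lambda')\}$, and let $\pi_k$ be the distribution with weights $e^{s_k}\lambda$. Then $\pi_{k^*}=\pi$, and $\pi_0(\emptyset)\ge(1+1/m)^{-m}\ge1/e$.

Let $\psi(s)=\ln\sum_M\lambda(M)e^{s\#M}$. Heilmann and Lieb [9] proved that $\sum_M\lambda(M)z^{\#M}$ has only real negative zeros. So for any positive weights, $\#M$ is distributed as a sum of at most $n/2$ independent Bernoulli variables. Hence $\psi''\le n/8$, and
$$\sum_M\frac{\pi_{k-1}(M)^2}{\pi_k(M)}=\exp\big(\psi(2s_{k-1}-s_k)-2\psi(s_{k-1})+\psi(s_k)\big)\le e^{1/8}.$$

Start at the empty matching. For $k=0,\dots,k^*$, run the chain for $\pi_k$ for
$$\big\lceil36m\max\{1,e^{s_k}\lambda'\}\ln((k^*+1)/\epsilon)\big\rceil$$
steps. By Theorem 1.1 and (5.1), each stage adds at most $\epsilon/(k^*+1)$ to the total variation error. Since $\sum_ke^{s_k}=O(\sqrt n)$, the number of steps is as stated. $\square$

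This bound is not near-linear in the size of the graph. For a constant common weight, the sampler of [15] is faster.

**The Ising model** For an instance of HTEIS, discard isolated nodes and put
$$\rho=\max_i\deg(i)/\mu(i),\qquad\mu_{\rm lo}=\min_i\mu(i).$$
The construction of Huber and Law [10, Lemmas 3.3, 3.4 and 4.2] gives the following. For each node $i$, of degree $d$, there is a weighted graph $\Gamma_i$ with at most $4d$ nodes and $7d$ edges, whose weights are at most $9(d/\mu(i))^2$. It has a distinct terminal $i_e$ for each edge $e$ at $i$. There are numbers $c_i>0$ and $0<\alpha(i_e)\le3d/\mu(i)$ such that every set $S$ of terminals satisfies
$$Z(\Gamma_i-S)\prod_{v\in S}\alpha(v)=c_i\,\mu(i)^{\mathbf 1(\#S\text{ odd})}. \tag{5.2}$$
The constants 3 and 9 come from their equation $\mu^2(1+r)^3=1+3r+3r^2$, which forces $1+r\le3\mu^{-2}$ and so $\alpha=\mu(1+r)\le3/\mu$.

Form $G'$ from the disjoint union of the $\Gamma_i$ by adding, for each $e=\{i,j\}$, an *exterior edge* $\{i_e,j_e\}$ of weight $\kappa(e)\alpha(i_e)\alpha(j_e)$. Let $\phi(M)$ be the set of $e$ whose exterior edge is in $M$. By (5.2), $\phi$ carries MATCH on $G'$ to $\pi_{\rm hte}$.

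The graph $G'$ has size $O(\#E)$ and $\lambda'\le9\rho^2$. Corollary 5.1 therefore samples HTEIS through this reduction in
$$O\big((\#E)^{3/2}\,[\rho^2+\ln\#E]\,\ln((\#E)\rho/\epsilon)\big)$$
steps. Up to logarithms, this is the square root of the bound of order $(\#E)^3\rho^4$ in [10, Theorem 1.2]. Samplers that do not pass through matchings are faster in some ranges of the parameters [6, 7].

The reduction also transfers Theorem 1.2 to the *subgraphs chain* of [12]. This chain holds with probability $1/2$. Otherwise it proposes to change the state of a uniformly chosen edge, and accepts by the Metropolis rule.

**Corollary 5.2.** *For every instance of HTEIS, the subgraphs chain satisfies*
$$\tau_{\rm rel}\le216\,(\#E)\,\Delta\,\mu_{\rm lo}^{-2}.$$
*For every value of $\#E\ge3$ and of $\mu_{\rm lo}\in(0,1)$ there is an instance with $\Delta=2$ and $\tau_{\rm rel}\ge\frac23(\#E)\mu_{\rm lo}^{-2}$.*

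*Proof.* Given a function $g$ on subsets of $E$, apply Theorem 1.2 on $G'$ to $f=g\circ\phi$. Exterior edges are pairwise disjoint, so a move changes $\phi$ by at most one edge.

Fix $x$ and $e=\{i,j\}\notin x$. A move that changes $\phi$ from $x+e$ to $x$ removes $\{i_e,j_e\}$. It then adds nothing, or an edge of $\Gamma_i$ at $i_e$, or an edge of $\Gamma_j$ at $j_e$. A move of the first two kinds is determined by its set $T$. This set consists of the exterior edges of $x+e$ and a matching in each gadget that avoids their ends, except that $i_e$ may be used. By (5.2), the sum of $c(t)$ over these moves is
$$\alpha(i_e)\,\pi_{\rm hte}(x+e)\,\mu(i)^{\mathbf 1(\deg_x(i)\text{ odd})-\mathbf 1(\deg_{x+e}(i)\text{ odd})}.$$
This also equals $\alpha(i_e)\kappa(e)\pi_{\rm hte}(x)\mu(j)^{\pm1}$ for one choice of sign. It is therefore at most
$$3\Delta\mu_{\rm lo}^{-2}\min\{\pi_{\rm hte}(x),\pi_{\rm hte}(x+e)\}.$$
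The same bound holds at $j$. So $\mathcal D(f)\le12(\#E)\Delta\mu_{\rm lo}^{-2}\,\mathcal E(g)$, where $\mathcal E$ belongs to the subgraphs chain. Since $f$ and $g$ have the same variance, the upper bound follows.

For the lower bound, take a triangle and $\#E-3$ isolated edges, with $\kappa=1$ and constant $\mu$. Let $g$ be $1$ when the triangle is empty, $-1$ when it is full, and $0$ otherwise. The variance is $2/(2+6\mu^2)$, while $\mathcal E(g)=3\mu^2/((\#E)(2+6\mu^2))$. $\square$

On graphs of bounded degree, the worst relaxation time of the subgraphs chain is thus of exact order $(\#E)\mu_{\rm lo}^{-2}$.

**Perfect matchings** Consider the graph whose vertices are the matchings of $G$ that leave zero or two nodes uncovered, and whose edges are the moves between them. Apart from its holding steps, Broder's chain [1] is simple random walk on this graph. An *excursion* starts at a perfect matching and runs the walk until it is next at a perfect matching. Let $K$ be the resulting kernel on the set $\Omega_0$ of perfect matchings. Every perfect matching has $\#V/2$ neighbors, so $K$ is symmetric.

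**Corollary 5.3.** *For every graph with at least two perfect matchings, $K$ has relaxation time at most $\#V$.*

*Proof.* Let $f$ be a function on $\Omega_0$. From any matching with two uncovered nodes, the walk can reach $\Omega_0$ along an augmenting path. Extend $f$ to such matchings by its expected value at the first visit to $\Omega_0$, and to all other matchings by 0.

Give every edge the same weight, and let this weight tend to infinity. Then $\pi$ tends to the uniform distribution on $\Omega_0$, and so $\mathcal S_{\rm path}(f)\to0$. Every move has $\#T\le\#V/2$, with equality exactly for the moves of Broder's chain. Thus $c(t)\to1/\#\Omega_0$ for these moves, and $c(t)\to0$ for the others. Lemmas 2.1 and 4.3 give
$$\operatorname{Var}_{\Omega_0}f\le\frac2{\#\Omega_0}\sum_{\text{Broder moves }t}(\nabla_tf)^2 .$$
The extension is harmonic at matchings with two uncovered nodes. Summation by parts therefore turns the last sum into
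$$\sum_{M\in\Omega_0}f(M)\sum_{e\in M}(f(M)-f(M-e))=\frac{\#V}2\sum_{M\in\Omega_0}f(M)(f(M)-Kf(M)).$$
Hence $\operatorname{Var}_{\Omega_0}f\le(\#V)\,\mathcal E(f)$, where $\mathcal E$ belongs to $K$. $\square$

The order is optimal, since on a disjoint union of 4-cycles an excursion touches a given cycle with probability $4/\#V$. The corollary makes no assumption on the ratio of near-perfect to perfect matchings. It does not give a polynomial time sampler, because the expected length of an excursion can be exponential. What it shows is that the number of excursions needed to relax is at most linear, whether or not the graph is bipartite.
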